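# Eigenvectors of Symmetric Tensors Without Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robeva gave a formula in radicals for all eigenvectors of $T=\lambda_1v_1^{\otimes d}+\cdots+\lambda_nv_n^{\otimes d}$ when the vectors $v_i$ are orthonormal. We remove the orthogonality assumption. For $d\ge3$, any fixed real spanning set of vectors, and generic weights $\lambda_i$, we count the eigenvectors and express all of them through the branches of explicit power series, one for each orthogonal block of the vectors. We also compute the Galois group of the eigenvectors as functions of the weights. When there is one block, it is the full symmetric group, apart from two planar cases in which it is alternating. Consequently, for $d\ge5$, a formula for all eigenvectors by radicals in the weights exists only for orthogonal vectors. For $d=3,4$ it exists exactly when every block spans a line or a plane.

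## 1 Introduction

Suppose that a symmetric tensor is given as a weighted sum of powers of known vectors. How can its eigenvectors be written in terms of the vectors and the weights? Robeva [14] answered this question for orthonormal vectors. This paper treats arbitrary real vectors.

Fix $d\ge 3$ and put $m=d-1$. For unit vectors $v_1,\dots,v_r\in\mathbb R^n$ and weights $\lambda\in\mathbb C^r$, let

$$T=\sum_{i=1}^r\lambda_iv_i^{\otimes d},\qquad\text{so that}\qquad Tx^m=\sum_{i=1}^r\lambda_i(v_i\cdot x)^mv_i .$$

The dot product is extended bilinearly to $\mathbb C^n$. A nonzero vector $x$ is an *eigenvector* of $T$ if $Tx^m=\theta x$ for some scalar $\theta$. We count eigenvectors up to scaling, and write

$$N(n)=\frac{(d-1)^n-1}{d-2}=1+m+\cdots+m^{n-1}.$$

**Definition 1.1.** A *configuration* is a list of pairwise non-parallel unit vectors $v_1,\dots,v_r$ spanning $\mathbb R^n$. Join $i$ and $j$ by an edge if $v_i\cdot v_j\ne0$. The connected components $B_1,\dots,B_s$ of this graph are the *blocks*. The configuration is *connected* if $s=1$.

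Let $U_b$ be the complex span of block $B_b$, and let $n_b=\dim U_b$. Different blocks span orthogonal real subspaces, so $\mathbb C^n=U_1\oplus\cdots\oplus U_s$. The configuration is an orthonormal basis exactly when all $n_b=1$.

**Definition 1.2.** Let $K=\mathbb C(\lambda_1,\dots,\lambda_r)$. The *Galois group* $H$ of a configuration is the permutation group induced by $\operatorname{Gal}(\overline K/K)$ on the eigenvectors of $T$ in $\mathbb P^{n-1}(\overline K)$. An eigenvector is *expressible in radicals* if the ratios of its coordinates lie in a tower of radical extensions of $K$.

Throughout, only the weights are generic. The vectors are fixed, and they may be linearly dependent or in any special position.

Section 2 reviews earlier work and states the classical tools that we use. In Section 3 we prove that $T$ has $N(n)$ distinct eigenvectors for generic weights, and we give a formula for them that reduces to Robeva's for an orthonormal basis. In Section 4 we compute $H$ for every configuration and decide which eigenvectors are expressible in radicals.

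## 2 Motivation

### 2.1 The Orthogonal Case

Orthogonally decomposable (odeco) tensors arise in the method of moments, after a whitening step has made the components of a moment tensor orthogonal [1]. Our starting point is Theorem 3.3 of the July 2014 version of [14], which is Theorem 2.3 of the final version.

**Theorem 2.1** (Robeva). *If $v_1,\dots,v_n$ are orthonormal and all $\lambda_i\neq0$, then $T$ has exactly $N(n)$ eigenvectors. They are the vectors $\sum_{i\in S}\lambda_i^{-1/(d-2)}v_i$, for all nonempty $S\subseteq\{1,\dots,n\}$ and all choices of the roots.*

The same number of eigenvectors occurs for a generic symmetric tensor, by Cartwright and Sturmfels [2]. That result does not show that the eigenvectors are distinct for a prescribed configuration.

### 2.2 Other Decompositions

Robeva and Seigal [15] extended Theorem 2.1 to singular vectors of non-symmetric odeco tensors. Hu [11] proved that the eigenvectors of an odeco tensor with nonzero eigenvalue are nondegenerate, and Siu [16] computed the topology of the corresponding landscapes. Ribot, Seigal and Zwiernik [13] studied the larger class of tensors with an orthogonal basis of eigenvectors.

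For non-orthogonal components, Muller, Robeva and Usevich [12] studied when the $v_i$ themselves are robust eigenvectors. Czaplinski, Raasch and Steinberg [3] analyzed the real eigenvectors of the regular simplex with equal weights. We know of no earlier description of all eigenvectors, or of their Galois group, for an arbitrary fixed configuration.

### 2.3 Galois Groups

The group $H$ is also the monodromy group obtained by moving the weights around loops [10]. We follow the strategy of Harris [10], which is to prove double transitivity and then find an element of small support. We obtain group elements by degeneration, as Vakil did for Schubert problems [18].

The monodromy of periodic points of a generic endomorphism of projective space is studied by Fakhruddin [7]. Esterov [5] and Esterov and Lang [6] compute Galois groups of sparse systems. From [6] we take the idea of generating a wreath product by a loop that rotates a single orbit of roots. In those works all coefficients vary. In our system (3.3) below, an arbitrary positive definite matrix of coefficients stays fixed, so their theorems do not apply.

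We use the following two standard facts.

**Theorem 2.2** (Jordan; see [4, Theorem 3.3A]). *A doubly transitive subgroup of $\operatorname{Sym}(N)$ that contains a 3-cycle contains $\operatorname{Alt}(N)$. If it contains a transposition, it equals $\operatorname{Sym}(N)$.*

**Lemma 2.3** (Hensel). *Let $F$ be a field, and consider a square polynomial system with coefficients in $F[[z_1,\dots,z_q]]$. Every simple solution over $F$ of the system at $z=0$ lifts uniquely to a power series solution, and the lift is simple.*

Here *simple* means that the Jacobian matrix is invertible. By uniqueness, lifting commutes with every automorphism of $F$ that fixes the coefficients of the system.

### 2.4 Series Solutions

Solving equations by series in their coefficients is a classical idea; see [17]. We use multivariate Lagrange inversion. The symbol $[w^k]$ denotes the coefficient of the monomial $w^k$.

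**Theorem 2.4** (Good [9]; see also [8]). *Let $g,\varphi_1,\dots,\varphi_q$ be holomorphic near $0\in\mathbb C^q$. Let $w(t)$ be the solution of $w_j=t_j\varphi_j(w)$ with $w(0)=0$. Then, near $t=0$,*

$$\sum_{k\in\mathbb N^q}t^k\,[w^k]\big(g\,\varphi_1^{k_1}\cdots\varphi_q^{k_q}\big)=\frac{g(w(t))}{\det\big(\delta_{ij}-t_i\frac{\partial\varphi_i}{\partial w_j}(w(t))\big)} .$$

One need not assume $\varphi_j(0)\ne0$, because each coefficient on either side is a polynomial in the Taylor coefficients of $g$ and the $\varphi_j$.

## 3 The Eigenvectors of a Configuration

We attach one series to each block. It takes the place of the vector $v_i$ in Theorem 2.1.

**Definition 3.1.** In a block $B_b$ choose an index $a$, and let $j$ range over $J=B_b\setminus\{a\}$. Put

$$t_j=\frac{\lambda_j}{\lambda_a},\qquad \xi(w)=v_a+\sum_{j}w_jv_j,\qquad \varphi_j(w)=\left(\frac{v_j\cdot\xi(w)}{v_a\cdot\xi(w)}\right)^m .$$

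The *series of the block* is

$$X_b=\sum_{k\in\mathbb N^J}t^k\,[w^k]\Big(\xi(w)\prod_j\varphi_j(w)^{k_j}\Big).$$

**Theorem 3.2.** *Fix a configuration and $d\geq3$.*

1. *The series $X_b$ converges for $\sum_j|t_j|<1/(8m)$ and defines an algebraic function of the weights. Up to scaling, it has exactly $N(n_b)$ branches. Each branch satisfies $TX_b^m=\theta_bX_b$ with $\theta_b\ne0$.*

2. *For all $\lambda$ outside a proper algebraic subset of $\mathbb C^r$, the tensor $T$ has exactly $N(n)$ distinct eigenvectors. They are*
$$x=\sum_{b\in S}\theta_b^{-\frac1{d-2}}X_b,\tag{3.1}$$
*for all nonempty $S\subseteq\{1,\dots,s\}$, all choices of branches, and all choices of roots.*

3. *The group $H$ has $2^s-1$ orbits, one for each $S$. The orbit belonging to $S$ has $\frac1{d-2}\prod_{b\in S}(m^{n_b}-1)$ elements.*

If a block consists of one vector $v_a$, then $X_b=v_a$ and $\theta_b=\lambda_a$. So for an orthonormal basis, (3.1) is the formula of Theorem 2.1. For a connected configuration, all $N(n)$ eigenvectors are analytic continuations of a single series.

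**Example 3.3.** Let $d=3$, $n=r=2$, $\rho=v_1\cdot v_2$ and $t=\lambda_2/\lambda_1$. The vector $v_1+wv_2$ is an eigenvector exactly when

$$w(1+\rho w)^2=t(\rho+w)^2 .$$

For $\rho=0$ the solutions in $\mathbb P^1$ are $w=0,1/t,\infty$, as in Theorem 2.1. For $\rho\ne0$ the cubic is irreducible over $\mathbb C(t)$. The three eigenvectors are then the three branches of

$$X_1=v_1+t\big(2\rho(1-\rho^2)v_1+\rho^2v_2\big)+O(t^2).$$

For $d=n=3$ there are seven eigenvectors. They form seven orbits for an orthonormal basis, orbits of sizes $1,3,3$ for two blocks, and one orbit for a connected configuration.

Let $\mu$ be the group of $(d-2)$-nd roots of unity. We work with the normalized equation

$$Tx^m=x. \tag{3.2}$$

The group $\mu$ acts freely on its nonzero solutions, and the orbits are the eigenvectors with nonzero eigenvalue. Let $W$ be the permutation group induced by $\operatorname{Gal}(\overline K/K)$ on the nonzero solutions. If an extension field of $K$ contains all the solutions, then its $K$-automorphisms act on them through elements of $W$.

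Suppose first that $r=n$. Let $G=(v_i\cdot v_j)$ be the Gram matrix and let $A=G^{-1}$. In the coordinates $y_i=v_i\cdot x$, equation (3.2) becomes

$$\lambda_iy_i^m=(Ay)_i,\qquad i=1,\dots,n. \tag{3.3}$$

The *graph of $A$* has an edge wherever $A_{ij}\ne0$. It is connected if and only if the basis is connected, since the inverse of a block diagonal matrix is block diagonal.

**Lemma 3.4.** *For a connected basis, (3.3) has $m^n$ solutions over $\overline K$, all simple. The coordinates of every nonzero solution are algebraically independent over $\mathbb C$, and $W$ is transitive.*

*Proof.* Let $y$ be a nonzero solution, with support $I$. For $i\in I$, the weight $\lambda_i=(Ay)_i/y_i^m$ lies in $\mathbb C(y_l:l\in I)$. Comparing transcendence degrees shows that the $y_i$ with $i\in I$ are algebraically independent. For $j\notin I$ we have $\sum_{i\in I}A_{ji}y_i=0$, so $A_{ji}=0$ for all $i\in I$. By connectedness, $I=\{1,\dots,n\}$.

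If $\tilde y$ is another nonzero solution, then $y_i\mapsto\tilde y_i$ defines an isomorphism $\mathbb C(y)\to\mathbb C(\tilde y)$ fixing every $\lambda_i$. It extends to $\overline K$, so $W$ is transitive.

Let $D=m\operatorname{diag}(\lambda_iy_i^{m-1})-A$ be the Jacobian matrix at a solution $y$. Differentiating (3.3) with respect to $\lambda_j$ gives $D\,\partial y/\partial\lambda_j=-y_j^me_j$. If $y\ne0$, then all $y_j\ne0$, so $D$ is invertible. If $y=0$, then $D=-A$. The system has no solutions at infinity, and Bézout's theorem gives the count. ∎

**Lemma 3.5.** *A connected configuration contains a connected basis. Over $\overline K$, the equation $Tx^m=0$ forces $x=0$, and (3.2) has $m^n$ solutions, all simple. The groups $W$ and $H$ contain the corresponding groups of any connected basis in the configuration. In particular, they are transitive.*

*Proof.* Suppose that a nonempty connected independent subset spans $U\neq\mathbb R^n$. Some $v_j$ lies in neither $U$ nor $U^\perp$, since otherwise the configuration would be disconnected. Adding $v_j$ preserves connectedness and independence. This proves the first claim.

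Number a connected basis as $v_1,\dots,v_n$, and put $K_0=\mathbb C(\lambda_1,\dots,\lambda_n)$. The resultant of the $n$ coordinates of $Tx^m$ is nonzero when $\lambda_{n+1}=\cdots=\lambda_r=0$, so it is nonzero in $K$. Hence $Tx^m=0$ forces $x=0$, and (3.2) has $m^n$ solutions counted with multiplicity.

The $m^n$ solutions in Lemma 3.4 lift to distinct simple solutions over $\overline{K_0}[[\lambda_{n+1},\dots,\lambda_r]]$. These must be all the solutions. Lifting commutes with $\mu$ and with the action of $\operatorname{Gal}(\overline{K_0}/K_0)$ on coefficients. That action fixes $K$, which gives the inclusions of groups. ∎

*Proof of Theorem 3.2.* Let $T_b=\sum_{i\in B_b}\lambda_iv_i^{\otimes d}$. If $x=\sum_bx_b$ with $x_b\in U_b$, then $Tx^m=\sum_bT_bx_b^m$. So (3.2) splits into the independent equations $T_bx_b^m=x_b$.

By Lemma 3.5, no eigenvalue is zero and (3.2) has $\prod_bm^{n_b}=m^n$ simple solutions. These properties persist for complex weights outside a proper algebraic subset. Dividing the nonzero solutions by $\mu$ leaves $N(n)$ eigenvectors.

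For convergence, put $\delta=1/(2m)$ and suppose that $\sum_j|t_j|<\delta/4$. Choose $\delta_j>4|t_j|$ with $\sum_j\delta_j\le\delta$. On the polydisc $|w_j|\le\delta_j$ we have

$$|\varphi_j|\le\Big(\frac{1+\delta}{1-\delta}\Big)^m\le e^{2m/(2m-1)}<4 .$$

Cauchy's estimate bounds the $k$-th term of $X_b$ by a constant times $\prod_j(4|t_j|/\delta_j)^{k_j}$. Thus the series converges.

Let $w(t)$ be as in Theorem 2.4, and put $\xi=\xi(w(t))$. The equations $w_j=t_j\varphi_j(w)$ give

$$T\xi^m=\lambda_a(v_a\cdot\xi)^m\Big(v_a+\sum_jt_j\varphi_jv_j\Big)=\lambda_a(v_a\cdot\xi)^m\,\xi .$$

The function $w(t)$ is algebraic, since it is a simple solution of a system of rational equations. By Theorem 2.4, $X_b$ is a nonzero algebraic multiple of $\xi$. It is therefore an eigenvector of $T_b$ in $U_b$.

By the transitivity in Lemma 3.5, the branches of $X_b$ represent all $N(n_b)$ eigenvectors of $T_b$ in $U_b$. Hence the vectors $\theta_b^{-1/(d-2)}X_b$ are exactly the nonzero solutions of $T_bx_b^m=x_b$. This proves parts 1 and 2.

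Let $L_b$ be the field generated by the weights of $B_b$ and these solutions, and let $W_b$ be the group $W$ of that block. The fields $L_b$ are algebraic over disjoint sets of variables, and $\mathbb C$ is algebraically closed. They are therefore linearly disjoint over $\mathbb C$, so

$$W=W_1\times\cdots\times W_s. \tag{3.4}$$

Each $W_b$ is transitive on $m^{n_b}-1$ solutions, and part 3 follows. ∎

**Remark 3.6.** The spanning assumption loses nothing. If the $v_i$ span a proper subspace $U$, then for generic weights the eigenvectors are those given by Theorem 3.2 inside $U\otimes\mathbb C$, together with the nonzero vectors of $U^\perp\otimes\mathbb C$.

## 4 The Galois Group

We now determine when the series in (3.1) can be replaced by radicals. Put $c=(d-2)/d$. The wreath product $\mu\wr H$ is the group of all permutations of the nonzero solutions of (3.2) that commute with $\mu$ and induce an element of $H$. Thus $W\subseteq\mu\wr H$.

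**Theorem 4.1.** *Fix a configuration and $d\ge3$.*

1. *If the configuration is connected, then $H=\operatorname{Sym}(N(n))$, except in the following two cases, where $H=\operatorname{Alt}(d)$:*
   - *$n=r=2$, $d$ is even, and $|v_1\cdot v_2|=c$;*
   - *$n=2$, $r=3$, $d=4$, and $|v_i\cdot v_j|=1/2$ for all $i\neq j$.*

2. *If there are $s\ge2$ blocks, with Galois groups $H_1,\dots,H_s$, then*
$$H\cong\big((\mu\wr H_1)\times\cdots\times(\mu\wr H_s)\big)/\mu,$$
*where $\mu$ acts by simultaneous scaling.*

**Corollary 4.2.** *The eigenvector (3.1) is expressible in radicals if and only if, for every $b\in S$, either $n_b=1$, or $n_b=2$ and $d\in\{3,4\}$.*

The next corollary is a converse to Theorem 2.1. It also shows that the weights in Theorem 3.2 must be generic whenever the vectors are not orthogonal.

**Corollary 4.3.** *The following are equivalent for a configuration.*

(a) *It is an orthonormal basis.*

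(b) *The tensor $T$ has exactly $N(n)$ distinct eigenvectors for every $\lambda\in(\mathbb C^*)^r$.*

(c) *The group $H$ is abelian.*

*For $d\ge5$, they are also equivalent to all eigenvectors being expressible in radicals.*

**Example 4.4.** Let $d=4$, $n=r=2$, $v_1\cdot v_2=1/2$ and $\gamma=\lambda_2/\lambda_1$. The ratio $t=y_1/y_2$ satisfies

$$t^4-2t^3+2\gamma t-\gamma=0 .$$

The discriminant is $-432\,\gamma^2(\gamma-1)^2$. It is a square in $\mathbb C(\gamma)$, in agreement with the first exception in Theorem 4.1.

We prove Theorem 4.1 for bases by induction on $n$, sending one weight to infinity or to zero. Rescaling the vectors only rescales the weights. We may therefore speak of the groups $W(A)$ and $H(A)$ of (3.3) for any real positive definite matrix $A$ with connected graph.

In Lemmas 4.5 and 4.7, we let $K'=\mathbb C(\lambda_1,\dots,\lambda_{n-1})$, $F=\overline{K'}$ and $\Gamma=\operatorname{Gal}(F/K')$. The group $\Gamma$ acts on the coefficients of series in $F((z))$.

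**Lemma 4.5.** *Let $n\ge2$, and let $A$ be positive definite with connected graph. Suppose that the submatrix $A'$ on the indices $1,\dots,n-1$ also has connected graph. Then:*

1. *$H(A)$ is doubly transitive.*
2. *$W(A)=\mu\wr H(A)$.*
3. *If $m$ is even, or if $H(A')$ contains an odd permutation, then $H(A)$ contains an odd permutation.*

The assumption on $A'$ can always be arranged, by giving the index $n$ to a leaf of a spanning tree.

*Proof.* Embed $K$ in $F((z))$ by $\lambda_n=z^{-m(m-1)}$. We first find all the solutions in this field.

Put $\varepsilon=z^{m-1}$, $y'=(y_1,\dots,y_{n-1})$ and $y_n=\varepsilon u$. Then (3.3) reads

$$\lambda_iy_i^m=(A'y')_i+\varepsilon A_{in}u\quad(i<n),\qquad u^m=\ell(y')+\varepsilon A_{nn}u,$$

where $\ell(y')=\sum_{j<n}A_{nj}y_j$ is a nonzero linear form.

At $\varepsilon=0$, take any nonzero solution $y'$ of the system for $A'$. By Lemma 3.4 it is simple and $\ell(y')\ne0$. Each of the $m$ roots of $u^m=\ell(y')$ therefore gives a simple solution. These lift to $m(m^{n-1}-1)$ solutions over $F[[\varepsilon]]$, which we label by the pairs $(y',u)$.

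Next put $\delta=z^m$ and $y=\delta Gq$. Then (3.3) reads

$$q_i=\lambda_i\delta^{m-1}(Gq)_i^m\quad(i<n),\qquad q_n=(Gq)_n^m .$$

At $\delta=0$ there are $m-1$ simple solutions $q=(0,\dots,0,q_n)$ with $q_n^{m-1}G_{nn}^m=1$. They lift over $F[[\delta^{m-1}]]$ and represent a single eigenvector $p$. Here $y$ vanishes at $z=0$, so these solutions differ from the previous ones. We have found all $m^n-1$ nonzero solutions.

Let $\zeta$ be a primitive $m(m-1)$-st root of unity, and let $\tau$ be the automorphism $z\mapsto\zeta z$. It fixes $K$. It sends the label $(y',u)$ to $(y',\zeta^{m-1}u)$, and it multiplies the solutions representing $p$ by $\zeta^m$.

The eigenvectors other than $p$ fall into $N(n-1)$ sets of size $m$, indexed by the eigenvectors $[y']$ of the smaller system. The automorphism $\tau$ acts as an $m$-cycle on each set. The group $\Gamma$ fixes $p$, commutes with $\tau$, and permutes these sets through the transitive group $H(A')$. Thus the stabilizer of $p$ is transitive on the other eigenvectors. Together with Lemma 3.4, this proves part 1.

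The automorphism $\tau^m$ fixes every solution labelled $(y',u)$. It multiplies the solutions representing $p$ by $\zeta^{m^2}$, which generates $\mu$. By transitivity, its conjugates generate the base group $\mu^{N(n)}$ of the wreath product. This proves part 2.

If $m$ is even, then $N(n-1)$ is odd. So $\tau$ acts on the eigenvectors as a product of an odd number of odd cycles.

If $m$ is odd, choose $\sigma\in\Gamma$ inducing an odd permutation in $H(A')$. Since $\sigma$ commutes with $\tau$, it acts as a rigid permutation of the sets of size $m$, followed by a rotation of each set. The rotations are even. The rigid permutation has sign $(-1)^m=-1$. This proves part 3. ∎

**Lemma 4.6.** *Let $n=r=2$ and $\rho=|v_1\cdot v_2|>0$. There is a number $\gamma\in\mathbb C^*$ such that a small loop around the line $\lambda_2=\gamma\lambda_1$ permutes the eigenvectors by a transposition if $\rho\ne c$, and by a 3-cycle if $\rho=c$. The group $H$ is $\operatorname{Alt}(d)$ if $d$ is even and $\rho=c$. Otherwise it is $\operatorname{Sym}(d)$.*

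*Proof.* Changing the sign of $v_2$ if necessary, assume that $v_1\cdot v_2=\rho$. By (3.3), the $d$ eigenvectors correspond to the solutions $t=y_1/y_2$ of

$$\psi(t):=\frac{t^m(1-\rho t)}{t-\rho}=\frac{\lambda_2}{\lambda_1}.$$

So $H$ is the monodromy group of $\psi$. Over each of $0$ and $\infty$, the local monodromy is an $m$-cycle. The remaining critical points satisfy

$$m(1-\rho t)(t-\rho)=(1-\rho^2)t. \tag{4.1}$$

Equivalently,

$$t+\frac1t=\frac{m-1+(m+1)\rho^2}{m\rho}=2+\frac{d(1-\rho)(c-\rho)}{m\rho}.$$

Their critical values lie in $\mathbb C^*$.

If $\rho<c$, there are two distinct positive critical points. By (4.1), both lie in the interval $(\rho,1/\rho)$, where $\psi$ is real and finite. The function $\psi$ is strictly monotone between them, so their critical values differ.

If $\rho>c$, the critical points are $e^{\pm i\alpha}$ with $0<\alpha<\pi/2$. Write $\psi(e^{i\omega})=e^{i(m\omega-\beta(\omega))}$, where $\beta$ is a continuous argument of $(t-\rho)/(1-\rho t)$ on the unit circle. Then

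$$\beta'(\omega)=\frac{1-\rho^2}{1-2\rho\cos\omega+\rho^2}.$$

This derivative is positive and has integral $2\pi$ over the circle. It equals $m$ at $\pm\alpha$ and exceeds $m$ between these points. Hence

$$0<\beta(\alpha)-\beta(-\alpha)-2m\alpha<2\pi,$$

and again the critical values differ.

In both cases, the local monodromy at either critical value is a transposition. Lemma 4.5 and Theorem 2.2 give $H=\operatorname{Sym}(d)$.

If $\rho=c$, the only further critical point is $t=1$, with ramification index 3. The group $H$ is generated by two $m$-cycles and a 3-cycle. It contains $\operatorname{Alt}(d)$ by Lemma 4.5 and Theorem 2.2. It equals $\operatorname{Alt}(d)$ exactly when $m$ is odd. ∎

**Lemma 4.7.** *Let $v_1,\dots,v_n$ be a connected basis with $n\ge3$. Suppose that $v_1,\dots,v_{n-1}$ is also connected, and let $H'$ be its Galois group.*

1. *If $n\ge4$ and $H'\supseteq\operatorname{Alt}(N(n-1))$, then $H$ contains a 3-cycle.*
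2. *If $n=3$, then $H$ contains a transposition if $|v_1\cdot v_2|\ne c$, and a 3-cycle if $|v_1\cdot v_2|=c$.*

*Proof.* Embed $K$ in $F((z))$ by $\lambda_n=z^{(m-1)m^n}$. Let $U'$ be the span of $v_1,\dots,v_{n-1}$.

At $\lambda_n=0$, equation (3.2) has $m^{n-1}$ solutions in $U'$, including zero. They are simple in the whole space, because the Jacobian of $x-Tx^m$ preserves $U'$ and is the identity on its orthogonal complement. Call their lifts *bounded*. The group $\Gamma$ acts on the bounded eigenvectors through $H'$.

To find the other solutions, let $h(j)$ be the distance from $j$ to $n$ in the graph of $A$. Substitute

$$y_j=z^{-m^{\,n-h(j)}}u_j .$$

Multiply equation $n$ of (3.3) by $z^{m^n}$, and equation $j<n$ by $z^{m^{\,n-h(j)+1}}$. If $A_{jl}\ne0$, then $h(l)\ge h(j)-1$. The resulting system therefore has coefficients in $K'[z]$, and at $z=0$ it reads

$$u_n^m=A_{nn}u_n,\qquad \lambda_ju_j^m=\sum_{l:\,h(l)=h(j)-1}A_{jl}u_l\quad(j<n). \tag{4.2}$$

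Choose one of the $m-1$ nonzero values of $u_n$, all of which lie in $\mathbb C$. Then solve for the other $u_j$ in order of increasing distance.

We claim that the right-hand side is never zero. At distance one it is $A_{jn}u_n\ne0$. Suppose that all $u_l$ with $1\le h(l)<h(j)$ are nonzero. By (4.2), the field they generate over $\mathbb C$ contains the corresponding weights $\lambda_l$, so these $u_l$ are algebraically independent. For $h(j)\ge2$, the right-hand side is a nonzero linear form in them. This proves the claim.

We obtain $(m-1)m^{n-1}$ solutions of (4.2). They are simple, since the Jacobian is triangular with nonzero diagonal. Their lifts give solutions of (3.3) with poles at $z=0$, which we call *unbounded*. The bounded and unbounded solutions together number $m^n$, so there are no others.

The group $\Gamma$ permutes the unbounded solutions as it permutes the corresponding solutions of (4.2). The latter lie in a tower of radical extensions of $K'$. Therefore some term of the derived series of $\Gamma$ fixes every unbounded solution.

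In part 1 we have $N(n-1)\ge7$, so $\operatorname{Alt}(N(n-1))$ is perfect. That same term of the derived series therefore still induces every even permutation of the bounded eigenvectors. In particular, it contains an element acting as a 3-cycle on the set of all eigenvectors.

For $n=3$, each sum in (4.2) has only one term. The chosen solutions of (4.2) thus lie in $\mathbb C(\lambda_1^{1/m^2},\lambda_2^{1/m^2})$. This extension of $K'$ is unramified along the line $\lambda_2=\gamma\lambda_1$ of Lemma 4.6. An element of $\Gamma$ representing a small loop around that line fixes all unbounded solutions. On the bounded eigenvectors it acts by the transposition or 3-cycle of Lemma 4.6. This proves part 2. ∎

*Proof of Theorem 4.1.* We first show by induction that $H=\operatorname{Sym}(N(n))$ for every connected basis with $n\ge3$.

Number the vectors so that $v_1,\dots,v_{n-1}$ is connected. Lemma 4.7 applies, by induction when $n\ge4$. With Lemma 4.5(1) and Theorem 2.2, it gives $H\supseteq\operatorname{Alt}(N(n))$.

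It remains to find an odd permutation. If $m$ is even, Lemma 4.5(3) provides one. If $n\ge4$, it also provides one, by induction applied to $A'$ after a suitable renumbering.

So let $n=3$. If some $|G_{ij}|$ with $i\ne j$ lies outside $\{0,c\}$, Lemma 4.7 gives a transposition. Otherwise the graph of $G$ is a path or a triangle, and every edge has $|G_{ij}|=c$. In the case of a path, number the vectors so that $G_{13}=0$. Then

$$\frac{|A_{12}|}{\sqrt{A_{11}A_{22}}}=\frac{|G_{12}-G_{13}G_{23}|}{\sqrt{(1-G_{13}^2)(1-G_{23}^2)}}=\begin{cases}c/\sqrt{1-c^2}&\text{for a path},\\ c/(1\pm c)&\text{for a triangle}.\end{cases}$$

This number is neither $0$ nor $c$. It is the absolute cosine of the angle between two vectors whose inverse Gram matrix is $A'$. Lemma 4.6 gives $H(A')=\operatorname{Sym}(d)$, and Lemma 4.5(3) gives an odd permutation in $H$. The induction is complete.

By Lemma 3.5, part 1 now holds for every connected configuration with $n\ge3$. It is trivial for $n=1$.

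For $n=2$, every non-orthogonal pair is a connected basis. Lemmas 3.5 and 4.6 give $H=\operatorname{Sym}(d)$ unless $d$ is even and $|v_i\cdot v_j|\in\{0,c\}$ for all $i\neq j$. Assume that we are in this situation. The case $r=2$ is Lemma 4.6.

If $r\ge3$, no two vectors are orthogonal. Indeed, the squared inner products of a third vector with such a pair would sum to 1. This would force $c^2=1$ or $2c^2=1$, and both are impossible because $c$ is rational and less than 1.

The vectors therefore span equiangular lines in the plane. It follows that $r=3$, $c=1/2$ and $d=4$. These three vectors satisfy

$$\sum_{i=1}^3(v_i\cdot x)^3v_i=\tfrac98\,(x\cdot x)\,x .$$

Hence $T$ has the same eigenvectors as $(\lambda_1-\lambda_3)v_1^{\otimes4}+(\lambda_2-\lambda_3)v_2^{\otimes4}$. By Lemma 4.6, $H=\operatorname{Alt}(4)$. This proves part 1.

For part 2, Lemmas 3.5 and 4.5(2) show that $W_b$ contains the base group of $\mu\wr H_b$ when $n_b\geq2$. Thus $W_b=\mu\wr H_b$. The same holds when $n_b=1$, since the equation is then $\lambda_ay^{d-2}=1$.

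By (3.4), it remains to find the elements of $\prod_bW_b$ that fix every eigenvector. Such an element multiplies each nonzero solution $x_b\in U_b$ by a scalar in $\mu$. It also fixes the line through $x_b+x_{b'}$ whenever $b\ne b'$. Since $s\ge2$, all these scalars coincide. The kernel is therefore $\mu$. ∎

*Proof of Corollary 4.2.* An eigenvector is expressible in radicals exactly when $H$ acts on its orbit through a solvable group. For the orbit belonging to $S$, that group is a quotient of $\prod_{b\in S}\mu\wr H_b$. It also maps onto each $H_b$ with $b\in S$, by projection to $U_b$.

It is therefore solvable exactly when all these $H_b$ are solvable. By Theorem 4.1, this means $N(n_b)\le4$ for all $b\in S$. Finally, $N(1)=1$, $N(2)=d$ and $N(3)\ge7$. ∎

*Proof of Corollary 4.3.* Theorem 2.1 shows that (a) implies (b).

Assume (b). In an affine chart, the eigenvectors are the solutions of $n-1$ equations in $n-1$ unknowns. An isolated solution of such a system persists under small perturbations. Since the number of eigenvectors is constant, they form a covering space of $(\mathbb C^*)^r$. Its monodromy group is a quotient of $\mathbb Z^r$, which gives (c).

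Every $H_b$ is a quotient of $H$, and by Theorem 4.1 it is non-abelian when $n_b\ge2$. So (c) implies (a). The last assertion follows from Corollary 4.2. ∎

**Remark 4.8.** Theorem 4.1 concerns the weights as variables, and special numerical weights can have a smaller group. The assumption that the vectors are real cannot simply be dropped. The isotropic vectors $v_1=(1,i)$ and $v_2=(1,-i)$ are not orthogonal to each other, yet their eigenvectors satisfy $(y_1/y_2)^d=\lambda_2/\lambda_1$. Their Galois group is cyclic for every $d$.
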